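# Learning To Cooperate: The Finitely Repeated Prisoners' Dilemma

Claude

*Autonomous unpublished manuscript*

We examine the noisy replicator dynamics of Gale, Binmore, and Samuelson when two populations play the finitely repeated Prisoners' Dilemma with all strategies available. Every Nash equilibrium of this game yields defection throughout. We prove that, for every sufficiently long but fixed horizon, there is an open set of full-support noise distributions under which all sufficiently small positive noise levels produce permanent cooperation. From any initial state near universal defection, a time comes after which nearly all pairs cooperate in all but a bounded number of rounds. With suitable noise and a long enough horizon, every feasible and individually rational payoff pair can be approximated in the same way. *Journal of Economic Literature* Classification Numbers: C72, C73.

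## 1. The Finitely Repeated Prisoners' Dilemma

Two players meet for $T$ rounds. In each round, each chooses to cooperate ($C$) or defect ($D$), and then sees the other's choice. Mutual cooperation pays 1 to each and mutual defection pays 0. A lone defector gets $b>1$ and a lone cooperator gets $-c<0$. Payoffs are added over rounds. The traditional prediction needs no refinement: in every Nash equilibrium, both players defect in every round.

Laboratory subjects often cooperate until shortly before the end (Selten and Stoecker, 1986). Can trial-and-error learning sustain such behavior?

Gale *et al.* (1995) asked the corresponding question about the Ultimatum Game. They showed that an arbitrarily small amount of noise in the replicator dynamics can stabilize Nash equilibria that are not subgame-perfect, because noise governs behavior at information sets that are seldom reached. Binmore and Samuelson (1999) developed this observation into a theory of equilibrium selection by drift.

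Such a theory seems to have nothing to offer here, since there is only one equilibrium outcome to select. Following work by Nachbar (1992), Cressman (1996) showed that the noiseless replicator dynamics lead a population in which all strategies are present to mutual defection. One might expect a little noise to allow, at most, increasingly rare outbreaks of cooperation.

This paper shows that the expectation is wrong. We fix the horizon and construct an open set of noise distributions, each giving positive probability to every strategy. However small the noise level, the populations then leave the neighborhood of the subgame-perfect equilibrium and never return. At *every* sufficiently late date, nearly all pairs cooperate in all but $L$ rounds, where $L$ depends only on $b$ and $c$. The same construction yields a folk theorem. Vanishing noise can therefore overturn the Nash prediction itself.

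The closest earlier work is by Lindgren and Verendel (2013). They study a restricted set of strategies, some of which invite cooperation while others respond to invitations, and find numerically that cycles can persist at small mutation rates. Our construction also uses invitations, which are related to Robson's (1990) secret handshake. Cycles caused by noise appear in Ponti's (2000) study of the Centipede Game and in the three-strategy models of Imhof *et al.* (2005) and Toupo *et al.* (2014). In other games, even noiseless learning can cycle far from equilibrium (Gaunersdorfer and Hofbauer, 1995). We know of no earlier proof that cooperation in the finitely repeated Prisoners' Dilemma can occupy a nonvanishing fraction of time as the noise in the replicator dynamics vanishes.

The result should also be compared with the reputation arguments of Kreps *et al.* (1982) and Fudenberg and Maskin (1986), which likewise choose a perturbation to suit the desired outcome. There, the horizon must grow as the perturbation shrinks. Here it stays fixed. Our use of an endgame to reward earlier compliance follows Benoit and Krishna (1985), although our endgame is not an equilibrium.

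Section 2 states the results. Section 3 constructs the noise and explains the mechanism. Section 4 shows that cooperation persists once established, and Section 5 shows that it becomes established.

## 2. A Folk Theorem for Noisy Learning

A *plan* for an $n$-round game assigns an action to every sequence of fewer than $n$ actions of the opponent. A *strategy* is a plan for the $T$-round game. We thus work with the reduced normal form. This loses nothing, because the dynamics below can be summed over equivalent strategies.

Players I and II are drawn from separate infinite populations. Let $x_s$ be the fraction of its population using strategy $s$, let $\pi_s$ be the expected payoff to $s$, and let $\bar\pi$ be the average payoff in that population. The noisy replicator dynamics are

$$\dot x_s=x_s(\pi_s-\bar\pi)+\delta(\theta_s-x_s). \tag{1}$$

Here $\delta$ is the noise level, and $\theta$ consists of one full-support distribution for each population. Up to a rescaling of time and of $\delta$, these are equations (3)–(4) of Gale *et al.* (1995) with equally noisy populations.

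The *all-defect state* is the state in which everyone always defects. A strategy is *quiet* if it never cooperates unless the opponent has cooperated in an earlier round. Two quiet strategies earn 0 against each other. A strategy that is not quiet earns at most $-c$ against an opponent who always defects.

We begin with three elementary benchmarks.

**PROPOSITION 1.** (a) *As $\delta\to0$, every limit of rest points of* (1) *is a Nash equilibrium.*

(b) *If $\delta=0$, a trajectory that starts close enough to the all-defect state stays close to it, and cooperation dies out.*

(c) *If $\delta>0$, the lower limit of each population's time-average payoff is at least $-\delta$.*

*Proof.* (a) At a rest point, $\pi_s<\bar\pi+\delta$ for every $s$.

(b) Near the all-defect state, the mass of nonquiet strategies declines at rate at least $c/2$. The growth rate of each quiet strategy is bounded in absolute value by a multiple of this mass. Total movement is therefore bounded by a multiple of the initial nonquiet mass.

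(c) If $s$ always defects, then $\pi_s\ge0$. Hence $d(\log x_s)/dt\ge-\bar\pi-\delta$. Integrate from time 1 and use $\log x_s\le0$. ∎

A *path* is a finite sequence of action pairs. It is *admissible* if each of its final segments gives both players a nonnegative total payoff. Mutual cooperation for any number of rounds is admissible. Our main result is the following.

**PROPOSITION 2.** *There is an integer $L$, depending only on $b$ and $c$, with the following property. Let $h$ be an admissible path of length $N$, let $T=N+L$, and let $\varepsilon>0$. Then there are a nonempty open set $\Theta$ of full-support noise distributions, a neighborhood $\Omega$ of the all-defect state, and a number $\delta_0>0$ such that the following holds whenever $\theta\in\Theta$, $x(0)\in\Omega$, and $0<\delta<\delta_0$.*

*At every time $t\ge2/\delta$, a randomly matched pair plays $h$ in rounds $3,\dots,N+2$ with probability at least $1-\varepsilon$.*

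Notice that $T$, $\Theta$, and $\Omega$ are fixed before $\delta$ is made small. The proof occupies Sections 3–5. A folk theorem follows directly.

**PROPOSITION 3.** *Let $v\ge(0,0)$ lie in the convex hull of the stage-game payoff pairs, and let $\varepsilon>0$. For every sufficiently large $T$, there are a nonempty open set $\Theta$ of full-support noise distributions, a neighborhood $\Omega$ of the all-defect state, and a number $\delta_0>0$ such that, if $\theta\in\Theta$, $x(0)\in\Omega$, and $0<\delta<\delta_0$, then the populations' average payoffs per round are within $\varepsilon$ of $v$ at every time $t\ge2/\delta$.*

*Proof.* Choose a finite block of action pairs whose average payoffs are strictly positive and close to $v$. Form a path of length $T-L$ by repeating the block and then appending enough rounds of mutual cooperation to make the path admissible. The number of appended rounds can be bounded independently of $T$. Now take $T$ large and apply Proposition 2 with a smaller $\varepsilon$. ∎

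By Proposition 1(c), no other payoff pairs can be sustained as the noise vanishes.

## 3. Leaders, Followers, and Tips

Sort the strategies into four *classes*, indexed modulo 4, by their first-round action.

| Class | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Population | II | I | II | I |
| First-round action | $D$ | $C$ | $C$ | $D$ |

When class $k$ meets class $k-1$, we call the member of class $k$ the *leader* and her opponent the *follower*. These are only labels. A strategy is then a triple $(k,\ell,f)$, in which $\ell$ and $f$ are arbitrary plans for the remaining $T-1$ rounds. The leader plan $\ell$ is used against class $k-1$, and the follower plan $f$ against class $k+1$.

Let $z_k$ be the mass of class $k$, so that $z_k+z_{k+2}=1$. Let $G_k$ be the distribution of leader plans in class $k$, and let $F_k$ be the distribution of the follower plans they face, namely those of class $k-1$. Write $U_k$ and $V_k$ for the leader's and follower's payoffs in such a meeting, including the first round. Then

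$$\pi_{(k,\ell,f)}=z_{k-1}U_k(\ell,F_k)+z_{k+1}V_{k+1}(G_{k+1},f). \tag{2}$$

We suppress the index on $U$ and $V$, and on the plans defined below.

### The script

Put

$$\mu=\min\{1,b-1,c\},\qquad \Delta=b+c+1,\qquad r=\lceil 36\Delta/b\rceil,$$

$$M=(r+4)(b+c),\qquad m=\lceil10^5M\rceil .$$

The *script* for rounds $2,\dots,T$ has four stages. In displayed action pairs the leader's action comes first.

1. One round of $(D,C)$.
2. The path $h$, with players I and II in their own roles, followed by $m$ rounds of $(C,C)$.
3. The *exchange*: $m$ rounds of $(D,C)$, then $\lceil c(m+1)\rceil+1$ rounds of $(C,C)$, then one round of $(C,D)$.
4. The *tip*: $r$ rounds of $(D,C)$.

This determines $L=T-N$ as a function of $b$ and $c$. The exchange pays the follower between $b+c+1$ and $b+c+2$. It pays the leader an amount

$$A\ge m\ge10^5M.$$

Let $d$ be the plan that always defects. Each of the following plans defects forever once either player has left the script.

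- The leader plan $\beta$ follows the script.
- The follower plan $f_0$ follows the script until the exchange, and then defects.
- The follower plan $f_1$ follows the script until the tip, and then defects.
- The follower plan $f_2$ follows the whole script.

We call $f_0,f_1,f_2$ the *main* plans. A leader plan is *loyal* if, against $f_2$, it follows the script to the end of the exchange. Otherwise it is *disloyal*.

**LEMMA 1.** (a) *If $f$ and $f_1$ produce different plays against $\beta$, then $V(\beta,f)\le V(\beta,f_1)-\mu$.*

(b) *For every $\ell$ and $i$, we have $U(\ell,d)\le U(\beta,d)$ and $U(\ell,f_i)\le U(\beta,f_i)+b+c$. If $\ell$ is disloyal, then $U(\ell,f_2)\le U(\beta,f_2)+b+c-br$.*

(c) *If $\ell$ is loyal, and $\ell$ and $\beta$ produce different plays against some $f\in\{d,f_0,f_1,f_2\}$, then $U(\ell,f)\le U(\beta,f)-\mu$.*

(d) *$V(d,f_i)$ does not depend on $i$.*

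*Proof.* In (a)–(c), count payoffs from the first round in which the two plays differ. The opponent of the deviating plan defects in all later rounds.

(a) If this round precedes the last round of the exchange, then $f$ gets at most $b$, while admissibility ensures that $f_1$ gets at least $b+1$. In the last round of the exchange, $f$ gets at most 1 and $f_1$ gets $b$. After the exchange, $f$ gets at most $-c$ and $f_1$ gets 0.

(b) Against $d$, the plan $\beta$ always defects, which is optimal. Against $f_i$, the deviating plan gets at most $b$ and $\beta$ gets at least $-c$. If a deviation against $f_2$ precedes the tip, then $\beta$ gets at least $br-c$.

(c) A loyal plan can first differ from $\beta$ only off the script or during the tip. From such a point on, $\beta$ always defects. The deviation is thus an unrewarded act of cooperation.

(d) The leader plan $d$ leaves the script during stage 2, before the main plans differ. ∎

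### The noise

Let $\eta>0$ be small, and let $|f|$ be the number of sequences to which the plan $f$ assigns $C$. Define weights

$$\psi(f_0)=\tfrac34,\qquad \psi(f_1)=\psi(f_2)=\tfrac18,\qquad \psi(f)=\eta^{1+|f|}\ \text{ for all other } f .$$

In each population, let $\theta^\circ_{(k,\ell,f)}$ be proportional to $\lambda(k,\ell)\psi(f)$, where $\lambda(0,d)=\lambda(3,d)=1$ and $\lambda=\eta$ otherwise. Define

$$\Theta=\{\theta:\ |\log(\theta_s/\theta^\circ_s)|<0.01\text{ for all }s\}.$$

Let $d_{\rm I}=(3,d,d)$ and $d_{\rm II}=(0,d,d)$ be the strategies that always defect. Let $\Omega$ be the set of states with $x_s<\eta\theta^\circ_s$ for every other $s$.

The weights $\psi$ are chosen so that a leader facing noisy followers strictly prefers to punish departures from the script.

**LEMMA 2.** *Given $K'$, the following holds for all sufficiently small $\eta$. Suppose that a distribution $F$ satisfies $F(f)/\psi(f)\le K'F(f')/\psi(f')$ for all $f\ne d$ and all $f'$. Then every loyal $\ell\neq\beta$ satisfies*

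$$U(\beta,F)-U(\ell,F)\ge\tfrac{\mu}{2}\min_fF(f).$$

*Proof.* Consider a history at which $\ell$ and $\beta$ first differ, and let $Q$ be the nonempty set of follower plans that lead to it. At this history $\ell$ cooperates, while $\beta$ defects from then on. For $f\in Q$, let $f^-\in Q$ be obtained from $f$ by prescribing $D$ everywhere after this cooperative move.

If $f=f^-$, then $\ell$ earns at least $\mu$ less than $\beta$ against $f$. If $f\ne f^-$, then $f$ cooperates off the script, so it is neither $d$ nor a main plan. Hence $\psi(f)\le\eta\psi(f^-)$, and so $F(f)\le K'\eta F(Q)$.

There are finitely many plans. For small $\eta$, the set $Q$ therefore contributes at least $\mu F(Q)/2$ to the payoff difference. The sets $Q$ belonging to different histories are disjoint, there is at least one such set, and all other plans contribute zero. ∎

### The mechanism

Suppose that classes $k$ and $k-1$ prevail. The leaders use $\beta$. The followers have learned to use $f_1$, so that they complete the exchange but leave no tip. The exchange is worth $A$ to a leader and little to a follower.

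The leaders also carry follower plans. These are not being tested, and about a quarter of them would complete an exchange. Class $k+1$ therefore grows. About an eighth of the untested plans would also tip, and so the growing class learns to be loyal. When it takes over, class $k$ quickly learns not to tip. The original situation recurs with $k+1$ in place of $k$.

Two things might break this cycle. First, loyalty is no longer optimal once tipping stops. But by then disloyal plans have become so rare that the next class arrives before they recover.

Second, the supply of tippers might be exhausted. This is where noise matters. A displaced class shrinks until its mass is of order $\delta$. It then consists of recent products of noise, *however small $\delta$ may be*, and has forgotten not to tip. Drift needs time of order $1/\delta$ to alter a prevailing class, but it renews a displaced class in time of order $\log(1/\delta)$.

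## 4. Why Cooperation Persists

Let $u=T(b+c)$, which bounds all payoff differences. Let $\Lambda=\log(1/\delta)$, and put $w_s=x_s/\theta_s$. Then

$$\dot w_s=g_sw_s+\delta,\qquad g_s=\pi_s-\bar\pi-\delta. \tag{3}$$

In particular,

$$-2uw_s\le\dot w_s\le u(w_s+\delta),\qquad w_s(t)\ge\delta/(2u)\ \text{ for }t\ge1. \tag{4}$$

If $s$ and $s'$ belong to the same population, the ratio $R=w_s/w_{s'}$ satisfies

$$\dot R=(\pi_s-\pi_{s'})R+\frac{\delta}{w_{s'}}(1-R). \tag{5}$$

Consequently, for $t\ge t_0$,

$$R(t)\le\max\{1,R(t_0)\}\exp\int_{t_0}^t(\pi_s-\pi_{s'})^+ . \tag{6}$$

Set $\xi=\min\{\varepsilon,\mu\}/(100u)$, and define $H$ by $100e^{-\mu(H-1)}=\xi/4$. The remaining constants are chosen in the following order: $\sigma$ small (it appears only in Section 5), $K$ large, $\eta$ small, $\kappa>0$ small, and finally $\delta$ small.

We use three conventions. Constants implicit in $O(\cdot)$, and positive constants written $a$, depend only on $b$, $c$, and $h$. Constants written $\Gamma$ may depend on everything except $\delta$. A term $o(1)$ can be made arbitrarily small by choosing $\eta$, and subsequently $\delta$, small. The values of $a$ and $\Gamma$ may change from line to line. All estimates are uniform over $\Theta$ and over the initial states considered.

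Say that class $j$ is *$K'$-fresh* if $w_{(j,\ell,f)}\le K'w_{(j,\ell,f')}$ for all $\ell,f,f'$. It is *$\omega$-balanced* if the same inequality holds with $e^\omega$ in place of $K'$ whenever $f$ and $f'$ are main plans.

Suppose that a class is $K'$-fresh, with $K'$ independent of $\eta$ and $\delta$, and is $0.03$-balanced. By the definition of $\Theta$, its distribution $F$ of follower plans satisfies $F(f)/\psi(f)\le2K'F(f')/\psi(f')$ for all $f,f'$. For main plans, the factor $2K'$ can be replaced by $e^{0.05}$. Hence Lemma 2 applies, and

$$F(\text{main plans})=1-o(1),\qquad F(f_1),F(f_2)\in[\tfrac19,\tfrac17],\qquad \min_fF(f)\ge1/\Gamma. \tag{7}$$

Finally, write

$$R_{j\ell}=w_{(j,\ell,f_1)}/w_{(j,\beta,f_1)} .$$

A state *begins phase $k$* if it satisfies the following conditions.

- **(P1)** For some $s^*=(k-1,\ell^*,f_1)$ with $\ell^*\in\{\beta,d\}$, we have $x_{s^*}\ge1-\xi$. Also $z_{k+2}\le\xi$.
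- **(P2)** Class $k+1$ is $0.01$-balanced, and $\delta/K\le w_s\le K\delta$ for all its members.
- **(P3)** Class $k$ is $2K^2$-fresh and $0.02$-balanced.
- **(P4)** $R_{k\ell}\le\delta^{8\Delta/A}$ for disloyal $\ell$, and $R_{k\ell}\le\delta^\kappa$ for loyal $\ell\ne\beta$.

**LEMMA 3.** *With the constants chosen in the stated order, a trajectory from a state that begins phase $k$ reaches a state that begins phase $k+1$ after a time between $H$ and $H+7\Lambda/A$. Throughout this time, a random pair plays $h$ in rounds $3,\dots,N+2$ with probability at least $1-\varepsilon$.*

*Proof.* Subtract from each player's payoff the amount that stage 2 of the script would give that player. This leaves (1) unchanged, and all payoffs remain at most $u$ in absolute value. The script and Lemma 1(a) now give

$$|U(\beta,f_0)|\le M,\qquad |U(\beta,f_1)-A|\le M,\qquad |U(\beta,f_2)-A|\le M,$$

$$|V(\beta,f_i)|\le M\ \text{ for all } i,\qquad V(\ell^*,f)\le M\ \text{ for all }f. \tag{8}$$

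Let $P$ consist of $s^*$ and the six strategies $(j,\beta,f_i)$ with $j\in\{k,k+1\}$. Any two opponents from $P$ play $h$. Let $E$ be the mass of strategies in classes $k$ and $k+1$ whose leader plan is not $\beta$. Masses of sets are summed over the two populations.

Start the clock at zero. Let $\tau$ be the first time at which $z_{k+1}=1/100$ or one of the following inequalities fails:

$$t<\frac{7\Lambda}{A},\qquad \text{mass outside }P<10\xi,\qquad E<\Lambda^{-2},\qquad \int_0^tz_{k+1}<\frac1A. \tag{9}$$

They hold initially by (P1)–(P4). Steps 1–5 concern the interval $[0,\tau]$. On this interval $\int E=o(1)$, and the strategies outside $P$ alter any expected payoff by less than 1.

*Step 1: Class $k+2$ declines.* A member of this class earns at most $M$ against $s^*$. By Lemma 1(b), it earns at most $A+2M$ against the members of $P$ in class $k+1$. Its payoff is thus at most $A/100+3M$. The average payoff in its population is at least $0.99A-2M$. Hence $g_s\le-0.9A$, and (3) gives

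$$z_{k+2}\le\xi e^{-0.9At}+\delta,\qquad \int_0^\tau z_{k+2}\le\xi/2. \tag{10}$$

Together with (4), it also gives, for every $s$ in class $k+2$,

$$\delta/(2u)\le w_s\le2\delta/A\qquad\text{when }t\ge2\Lambda/A. \tag{11}$$

*Step 2: Class $k-1$ keeps its composition.* For $s=(k-1,\ell,f)$, Lemma 1(a) and (2) give

$$\pi_s-\pi_{s^*}\le u(E+z_{k+2}).$$

We may subtract $\mu/2$ from the right side if $f$ and $f_1$ produce different plays against $\beta$. Noise adds at most $2\delta\theta_s$ to the derivative of $x_s/x_{s^*}$.

It follows that strategies other than $s^*$ make up at most $2\xi$ of class $k-1$. Moreover, let $\nu(t)$ be the $F_k$-probability of the plans whose play against $\beta$ differs from that of $f_1$. Then

$$\nu(t)\le\Gamma(e^{-\mu t/2}+\delta),\qquad\text{so that}\qquad\int_0^\tau\nu\le\Gamma. \tag{12}$$

*Step 3: Classes $k$ and $k+1$ stay fresh.* In class $k+1$, changing the follower plan changes the payoff by at most $uz_{k+2}$. By (P2), (6), and (10), this class stays $1.1K^2$-fresh and $0.015$-balanced.

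In class $k$, changing the follower plan changes the payoff by at most $uz_{k+1}$. Between main plans, the change is at most $2Mz_{k+1}+uE$. By (P3), (6), and (9), this class stays $2K^2e^u$-fresh and $0.03$-balanced. Thus (7) holds for $F_{k+1}$.

*Step 4: Class $k+1$ grows and learns $\beta$.* The payoff to $(k+1,\beta,f)$ is within $2M$ of $A[F_{k+1}(f_1)+F_{k+1}(f_2)]$, which lies in $[2A/9,\,2A/7]$. By Lemma 1(b), changing the leader plan gains at most $M$. The average payoff in this population lies in $[-2M,\ A/100+2M]$. Therefore

$$g_{(k+1,\beta,f)}\ge A/6,\qquad g_{(k+1,\ell,f)}\le A/3\qquad\text{for all }\ell,f. \tag{13}$$

Against $F_{k+1}$, a disloyal plan earns less than $\beta$ by at least

$$br/9-(b+c)-o(1)\ge3\Delta .$$

By Lemma 2, a loyal $\ell\ne\beta$ earns less than $\beta$ by at least some $\gamma\in(0,1]$ that is independent of $\kappa$ and $\delta$. Put $\gamma_\ell=3\Delta$ in the first case and $\gamma_\ell=\gamma$ in the second.

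Since $w_{(k+1,\beta,f_1)}\ge(\delta/K)e^{At/6}$, equation (5) yields

$$\dot R_{k+1,\ell}\le-\gamma_\ell(1-z_{k+2})R_{k+1,\ell}+Ke^{-At/6}.$$

We have $R_{k+1,\ell}(0)\le K^2$ and $\gamma_\ell<A/6$. Using (10), we obtain

$$R_{k+1,\ell}\le\Gamma e^{-\gamma_\ell t}. \tag{14}$$

By freshness and (13), the contribution of class $k+1$ to $E$ is at most

$$\Gamma e^{-\gamma t}\min\{1,\delta e^{At/3}\}\le\Gamma\delta^{3\gamma/A}.$$

*Step 5: Class $k$ has no time to unlearn $\beta$.* By (7) and (9), $w_{(k,\beta,f_1)}\ge x_{(k,\beta,f_1)}\ge1/10$. Noise therefore adds at most $10\delta$ to $\dot R_{k\ell}$.

By Step 2 and Lemma 1(b), a disloyal plan gains at most $\Delta$ over $\beta$ against $F_k$. Since $t\le7\Lambda/A$, condition (P4) gives $R_{k\ell}\le\Gamma\delta^{\Delta/A}$.

Now let $\ell\neq\beta$ be loyal. If its play against $f_1$ differs from that of $\beta$, then Lemma 1(c) bounds its gain by $-\mu(1-2\xi)+2\xi u<0$. Otherwise its gain is at most $u\nu(t)$. In either case, (12) gives $R_{k\ell}\le\Gamma(\delta^\kappa+\delta\Lambda)$.

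By freshness of class $k$ and Step 4, $E$ is bounded by $\Gamma$ times a positive power of $\delta$.

*Step 6: None of the inequalities* (9) *fails at $\tau$.* We have just verified the third. The mass outside $P$ is at most $3\xi+o(1)$ by Steps 1–3 and 5, which verifies the second. By (13), the mass of $\beta$-users in class $k+1$ grows at rate at least $A/6$. It never exceeds $1/100$, so $\int_0^\tau z_{k+1}\le0.06/A+o(1)$. This verifies the fourth. Finally, $(\delta/K)e^{A\tau/6}\le\Gamma$, which verifies the first.

Thus $z_{k+1}(\tau)=1/100$. The upper bound in (13) then gives

$$\tau\ge3\Lambda/A-\Gamma. \tag{15}$$

We also need the balance of class $k+2$ at this time. By Step 2, (8), and Lemma 1(d), exchanging one main plan for another in that class changes the payoff by at most $3Mz_{k-1}$. For $t\ge2\Lambda/A$, equations (5) and (11) show that the corresponding ratio is bounded and satisfies

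$$\dot R\le3MR-\tfrac A2(R-1)\qquad\text{whenever }R\ge1 .$$

By (15), $R(\tau)\le(1-6M/A)^{-1}+o(1)$. Class $k+2$ is therefore $(7M/A)$-balanced at $\tau$.

*Step 7: Class $k+1$ takes over.* Consider the interval $[\tau,\tau+H]$. Since $H$ is fixed, (4) shows that masses which are $o(1)$ at $\tau$ remain so. This applies to class $k+2$ and to the strategies of classes $k$ and $k+1$ outside $P$. Likewise, $x_{s^*}$, $x_{(k,\beta,f_1)}$, and $z_{k+1}$ stay bounded away from zero.

The comparison in Step 2 shows that strategies other than $s^*$ make up at most $3\xi$ of class $k-1$. The mass outside $P$ thus remains below $10\xi\le\varepsilon$. This proves the assertion about $h$.

Because $f_1$ is a best reply to $\beta$, inequality (6) gives

$$\frac{F_{k+1}(f_i)}{F_{k+1}(f_1)}\le e^{0.05+o(1)}\frac{\psi(f_i)}{\psi(f_1)} .$$

Hence $F_{k+1}(f_1)\ge1/9$ throughout. By (8), the average payoff of class $k+1$ exceeds that of class $k-1$ by at least $A/10$. It follows that

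$$z_{k-1}\le\min\{1,\,99e^{-A(t-\tau)/10}\}+o(1),\qquad\int_\tau^{\tau+H}z_{k-1}\le60/A. \tag{16}$$

We can now check the four conditions for phase $k+1$ at time $\tau+H$.

For (P1), take $(k,\beta,f_1)$ as the new $s^*$. By Lemma 1(a), it earns at least $\mu z_{k+1}-o(1)$ more than $(k,\beta,f_0)$ and $(k,\beta,f_2)$. Each of these therefore ends with mass at most $10e^{-\mu(H-1)}+o(1)<\xi/4$. The rest of the population has mass $o(1)$. Also $z_{k+3}=z_{k-1}\le\xi$ by (16).

For (P2), inequalities (6) and (16) show that class $k+2$ is $(187M/A)$-balanced, and $187M/A<0.01$. By (4) and (11), its members satisfy $\delta/K\le w_s\le K\delta$, provided that $K$ is large in terms of $u$ and $H$.

Condition (P3) follows from Step 3 and (6), since $z_{k+2}=o(1)$ on the final interval.

For (P4), inequalities (14) and (15) give $R_{k+1,\ell}(\tau)\le\Gamma\delta^{9\Delta/A}$ for disloyal $\ell$, and $R_{k+1,\ell}(\tau)\le\Gamma\delta^{3\gamma/A}$ for loyal $\ell\neq\beta$. On the final interval $w_{(k+1,\beta,f_1)}\ge1/\Gamma$, so by (5) these bounds persist with a larger $\Gamma$. Thus (P4) holds if $\kappa\le2\gamma/A$ and $\delta$ is small. ∎

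## 5. How Cooperation Starts

The states that begin a phase depend on $\delta$, and might be thought too special to arise. This section shows that they are reached from every initial state in the fixed neighborhood $\Omega$.

The first part of the journey is ordinary drift. Population II accumulates followers who would respond to a cooperative opening, until such an opening breaks even. The first leaders then reward these followers. This makes leading more attractive, and the process feeds on itself.

**LEMMA 4.** *With the constants chosen in the stated order, every trajectory from $\Omega$ reaches a state that begins phase 1 before time $2/\delta$.*

*Proof.* We use the original payoffs. Write

$$s_i=(0,d,f_i),\qquad\chi=x_{d_{\rm II}},\qquad\rho_i=x_{s_i}/\chi .$$

The strategies $s_i$ are quiet. A member of class 1 using $\beta$ earns $-c$ against $d_{\rm II}$. Against $s_i$ it earns an amount $q_i\ge m-c\ge20(1+c)$. Against such a leader, $s_i$ earns at least $m-c-cr\ge1$ more than $d_{\rm II}$ does. Define

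$$\Phi=\sum_iq_i\rho_i-c,\qquad S(t)=\int_0^tz_1 .$$

Initially $\Phi=-c+O(\eta)$. Let $t_1$ be the first time at which $\Phi=-\sigma^2$. Let $t_2$ be the first time at which either $S=\sigma$ or $t=\min\{t_1,1/\delta\}+\sigma/\delta$. Steps 1–4 concern the interval $[0,t_2]$.

Note that $w_s(0)\le2\eta$ for $s\ne d_{\rm I},d_{\rm II}$. Also $\theta_s=O(\eta)$, except for the strategies $s_i$ and the nonquiet strategies $(3,d,f_i)$.

*Step 1: Only a few strategies matter.* Since $\dot z_1\le uz_1+O(\eta\delta)$, we have $z_1\le u\sigma+O(\eta)$. Let $X$ consist of class 1 together with $d_{\rm I},d_{\rm II},s_0,s_1,s_2$.

As long as the mass outside $X$ is at most $\sigma$, both average payoffs are $O(\sigma)$. Every nonquiet $s$ outside class 1 then has $g_s\le-c+O(\sigma)\le-c/2$, so that

$$w_s\le2\eta e^{-ct/2}+2\delta/c. \tag{17}$$

The total nonquiet mass therefore has integral $O(1)$. For quiet $s$, the rate $|g_s|$ is bounded by $\delta$ plus a multiple of this mass. Hence

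$$a\,(w_s(0)+\delta t)\le w_s(t)\le O(w_s(0)+\delta t)\qquad\text{for quiet } s. \tag{18}$$

By (17) and (18), the mass outside $X$ is $o(1)$. It therefore never reaches $\sigma$, and these estimates hold throughout $[0,t_2]$. In particular, $\chi\ge a$, $\rho_i=O(1)$, and $x_{d_{\rm I}}\ge1/2$.

*Step 2: Drift brings $\Phi$ close to zero.* We have

$$\dot\rho_i=z_1[V(G_1,f_i)-V(G_1,d)]\rho_i+\frac{\delta}{\chi}\,(\theta_{s_i}-\rho_i\theta_{d_{\rm II}}). \tag{19}$$

Put $J(t)=\int_0^t\delta/\chi$, so that $\delta t\le J\le O(\delta t)$. If $u\sigma\le0.01$, then (19) gives

$$e^{-0.02}\psi(f_i)J-o(1)\le\rho_i\le e^{0.02}\psi(f_i)J+o(1). \tag{20}$$

In particular, $\rho_2\ge\frac19\sum_i\rho_i-o(1)$.

Call a leader plan a *twin* if it produces the same play as $\beta$ against each of $d,f_0,f_1,f_2$. The plan $\beta$ is itself a twin, and all twins are loyal. We claim that

$$\pi_{(1,\ell,f)}=\chi\Phi+o(1)\ \text{ for twins},\qquad\pi_{(1,\ell,f)}\le\chi\Phi-a\delta t+o(1)\ \text{ otherwise}. \tag{21}$$

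The first statement follows from Step 1. By Lemma 1(c), a loyal plan that is not a twin loses at least $\mu\chi\min\{1,\rho_0,\rho_1,\rho_2\}-o(1)$ relative to $\beta$. By Lemma 1(b), a disloyal plan loses at least

$$\chi\Big(br\rho_2-(b+c)\sum_i\rho_i\Big)-o(1)\ge3\Delta\chi\sum_i\rho_i-o(1).$$

Together with (20), these bounds prove (21).

Population I's average payoff is at most $uz_1+o(1)$ in absolute value. Before $t_1$, and as long as $z_1\le\sigma^3$, every $s$ in class 1 thus has $g_s\le-a\sigma^2$. Hence

$$w_s\le2\eta e^{-a\sigma^2t}+\delta/(a\sigma^2). \tag{22}$$

Since $\theta_s=O(\eta)$ in class 1, both $z_1$ and $S$ remain $o(1)$ before $t_1$.

If $t_1\ge1/\delta$, it follows that $t_2>1/\delta$. But then (20) gives $\Phi(1/\delta)>0$, a contradiction. Thus $t_1<1/\delta$ and $t_1<t_2$. Since $\sum_iq_i\rho_i(t_1)=c-\sigma^2$, (20) also gives $t_1\ge a/\delta$.

*Step 3: The process feeds on itself.* On $[t_1,t_2]$, equation (19) shows that each $\rho_i$ changes by $O(\sigma)$. Hence $\Phi=O(\sigma)$. By (21), every class 1 strategy whose leader plan is not a twin has $g_s\le-a$ there. By (22), it has $w_s=O(\delta/\sigma^2)$.

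Let $y$ be the mass of class 1 strategies that use twins. We have shown that $\int(z_1-y)=o(1)$. Equation (19) now gives

$$\dot\rho_i\ge[y-u(z_1-y)]\rho_i+\delta/10 .$$

Multiply by $q_i$, sum, and integrate from $t_1$. Using $S(t_1)=o(1)$ and $e^S\ge1+S$, we obtain

$$\Phi(t)\ge-\sigma^2+\tfrac c2S(t)+\delta(t-t_1)-o(1). \tag{23}$$

Let $Y=y/x_{d_{\rm I}}$, so that $y\le Y\le2y$. The payoff to $d_{\rm I}$ is $o(1)$. By (21) and (23),

$$\dot Y\ge\big[aS+a\delta(t-t_1)-\sigma^2-o(1)\big]Y. \tag{24}$$

Suppose that $t_2=t_1+\sigma/\delta$. During the second half of $[t_1,t_2]$, the quantity $Y$ would grow at rate at least $a\sigma/4$, starting from at least $\delta/\Gamma$. For small $\delta$ this contradicts $Y\le2$.

Hence $S(t_2)=\sigma$. Since $\int_{t_1}^{t_2}Sy=\sigma^2/2-o(1)$, integrating (24) gives

$$Y(t_2)\ge a\sigma^2/2-2\sigma^3-o(1).$$

For small $\sigma$, we conclude from this, (23), and (20) that

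$$y(t_2)\ge\sigma^3,\qquad\Phi(t_2)\ge c\sigma/4,\qquad x_{s_1}(t_2)\ge a. \tag{25}$$

*Step 4: The composition of classes 1 and 2.* For class 2, inequalities (4) and (17) give $\delta/(2u)\le w_s\le3\delta/c$ when $t\ge t_1/2$. All but $o(1)$ of class 3 use $d_{\rm I}$. By Lemma 1(d), exchanging main plans in class 2 therefore changes payoffs by $o(1)$. Since $\delta/w_s\ge c/3$, equation (5) shows that class 2 is $o(1)$-balanced at $t_2$.

For class 1, solve (3):

$$w_s(t_1)=w_s(0)\exp\Big(\int_0^{t_1}g_s\Big)+\delta\int_0^{t_1}\exp\Big(\int_t^{t_1}g_s\Big)\,dt .$$

By Step 2, the first term is exponentially small in $1/\delta$. The second is at least $\delta/(2u)$. Changing the follower plan changes $g_s$ by at most $uz_2$. Moreover, $\int z_2=o(1)$, by (17) and because $\theta_s=O(\eta)$ in class 2. Class 1 is therefore $(1+o(1))$-fresh at $t_1$. By (6), it remains so until $t_2$.

It remains to bound $R_{1\ell}$. On $[t_1,t_2]$, inequalities (17) and (18) give $F_1(f)=O(\psi(f))$ for $f\ne d$, and $F_1(f)\ge a\psi(f)$ for all $f$. By Lemma 2, every twin $\ell\ne\beta$ has

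$$\pi_{(1,\ell,f_1)}-\pi_{(1,\beta,f_1)}\le-\gamma'$$

for some $\gamma'>0$ independent of $\kappa$ and $\delta$. By (4) and (22), $R_{1\ell}(t_1)\le\Gamma$. By (6), this bound persists until $t_2$.

Write $w=w_{(1,\beta,f_1)}$. Freshness now gives $y\le\Gamma w$. Thus $w(t_2)\ge1/\Gamma$ by (25), whereas $w(t_1)\le\Gamma\delta$. By (4), we have $t_2-t_1\ge\Lambda/u-\Gamma$, and $w\ge\delta^{1/2}/\Gamma$ during the last $\Lambda/(2u)$ units of time before $t_2$. Integrating (5) over this period gives

$$R_{1\ell}(t_2)\le\Gamma\big(\delta^{\gamma'/(2u)}+\delta^{1/2}\big)\qquad\text{for twins }\ell\ne\beta. \tag{26}$$

For plans that are not twins, including all disloyal plans, Step 3 gives

$$R_{1\ell}(t_2)\le\Gamma\delta. \tag{27}$$

*Step 5: Class 1 takes over.* By Steps 1 and 4, the state at $t_2$ is within $o(1)$ of a state in which population I uses only $d_{\rm I}$ and the strategies $(1,\beta,f_i)$, while population II uses only $d_{\rm II}$ and the strategies $s_i$. By (25), this nearby state has $z_1\ge\sigma^3/2$, $\Phi>0$, and $x_{s_1}\ge a$.

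Consider the noiseless dynamics from such a state. Each $\rho_i$ is nondecreasing, so $\Phi$ stays positive. Class 1 earns $\chi\Phi$ and $d_{\rm I}$ earns 0, so $z_1$ is nondecreasing. By Lemma 1(a), $s_1$ earns at least $\mu\sigma^3/2$ more than each of its three rivals. Thus $x_{s_1}\to1$ at a uniform exponential rate. The payoff of class 1 then approaches $q_1>0$, and $z_3\to0$ uniformly as well.

There is consequently a time $H'$, independent of $K$, $\eta$, and $\delta$, by which $x_{s_1}\ge1-\xi/2$ and $z_3\le\xi/2$. By continuous dependence over this fixed interval, the actual trajectory satisfies (P1) for $k=1$ at time $t_2+H'$, with $s^*=s_1$.

On $[t_2,t_2+H']$, inequality (4) keeps $z_2$ at $o(1)$, and does the same for the mass of class 3 outside $d_{\rm I}$. By (6), class 1 remains $(1+o(1))$-fresh and class 2 remains $o(1)$-balanced. This gives (P3). With (4), it also gives (P2), provided that $K$ is large in terms of $u$, $c$, and $H'$.

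Finally, $w\ge1/\Gamma$ on this interval. By (5), the bounds (26) and (27) persist with a larger $\Gamma$. They imply (P4) when $\kappa<\min\{\gamma'/(2u),1/2\}$ and $\delta$ is small. Since $t_2+H'\le(1+\sigma)/\delta+H'<2/\delta$, the proof is complete. ∎

*Proof of Proposition 2.* Take $L$, $\Theta$, and $\Omega$ from Section 3, and choose the constants to satisfy both Lemma 3 and Lemma 4. By Lemma 4, the trajectory begins phase 1 before time $2/\delta$. By Lemma 3, it then passes through infinitely many successive phases. Each lasts at least $H$, so together they cover all later times. In each phase, $h$ is played with probability at least $1-\varepsilon$. ∎

## 6. Conclusion

Gale *et al.* (1995) argued that learning with a little noise gives no warrant for confining attention to subgame-perfect equilibria. In the finitely repeated Prisoners' Dilemma, their dynamics give no warrant for confining attention to Nash equilibria either. Rest points approach mutual defection as the noise vanishes, yet trajectories from a fixed neighborhood of the all-defect state can cooperate forever. An observer of the middle rounds would see a stable convention. The cycle that supports it is visible only in the first two rounds and in the endgame.

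The result has limits. The noise is constructed to suit the path being sustained, and we make no claim about uniform noise or about arbitrary initial states. The constant $L$ is far larger than laboratory horizons, and the populations are infinite.

The result also bears on the concern with which Gale *et al.* close, that freedom to choose the noise makes their theory hard to refute. Propositions 1(c) and 3 measure this freedom for long repetitions of the Prisoners' Dilemma. Suppose that one insists on full-support noise, on equal and vanishing noise levels, and on a start near the subgame-perfect equilibrium. Feasibility and individual rationality are still the only restrictions on long-run payoffs per round. Any sharper prediction from this model must rest on evidence about which mistakes people make.
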